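# PROCESSING CREDAL SETS: A DICHOTOMY BETWEEN PROBABILITY INTERVALS AND UNIVERSALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any family of credal sets on finite spaces that is closed under conjunction, marginalisation onto arbitrary partitions (including relabelling), and mixture with precise probabilities. We prove that either all its members above some dimension are probability intervals, or it approximates every credal set up to translation and scale. The result is quantitative: a single member of dimension $d$ that is not a probability interval forces $2^{\Omega(d)}$ free parameters on a three-element space. If the family is also closed under convex mixture, the first alternative leaves only linear vacuous or pari mutuel models on all large spaces. A version holds when only marginals of product spaces are allowed. Finally, deciding whether a sequence of the three operations has a non-empty result, when intermediate results can be reused, takes polynomial time for probability intervals and is PSPACE-hard for the total variation and constant odds ratio models.

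**Keywords:** credal sets, probability intervals, distortion models, information fusion, universality

## 1. Introduction

Credal sets are usually handled through special families with short descriptions, such as distortion models, probability intervals or belief functions. A short description is most useful when it survives the operations performed during inference.

Destercke, Montes and Miranda [3] tested six distortion models against several such operations. Only the pari mutuel and linear vacuous models were closed under conjunction, convex mixture and marginalisation, and the authors asked which distorting functions give closure under merging. Their counterexamples raise a broader question. If the total variation model, say, is not closed, can it be enlarged to a manageable family that is? The enlargement might have many more parameters and need not consist of balls, so the question concerns all families of credal sets.

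We answer it for the families that we call *stable*: those closed under conjunction, marginalisation onto partitions, and mixture with precise probabilities. Apart from sets of bounded dimension, a stable family consists of probability intervals, or else it is *universal*, meaning that it approximates every credal set after a translation and a change of scale. We assume no parametrisation, continuity or polyhedrality.

The closest earlier results treat one family at a time. The closure of probability intervals under conjunction and marginalisation is due to de Campos, Huete and Moral [1]. Distortion models are studied in [3, 6, 7], and the merging of vertical barrier models in [5]. Walley [15] argued through examples that the usual special models are not general enough; our dichotomy makes one form of that argument precise.

There are also related results outside imprecise probability. Simplices are characterised by the intersections of their translates [10, 12], a statement about single shapes in a fixed dimension. Universality is known for particular classes, such as three-way transportation polytopes [2]. Classifying constraints by what they define under intersection and projection is a standard method in constraint satisfaction. The dichotomy for semilinear constraints in [4] takes the relation $x+y=z$ as given, whereas we must produce it from an arbitrary convex set.

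After the preliminaries in Section 2, the paper proceeds as follows:

- Section 3 develops rules for creating new supporting constraints within a stable family.
- Section 4 proves the dichotomy (Theorem 7) and its quantitative form (Theorem 6).
- Section 5 treats the remaining operations of [3], and families closed only under marginalisation of product spaces.
- Section 6 shows that the boundary is also computational (Theorem 12).

Section 7 summarises the results and their limits.

## 2. Preliminary concepts

### 2.1. Notation

All possibility spaces are finite. We write $\mathbb P(\mathcal X)$ for the set of probability mass functions on $\mathcal X$, $U$ for the uniform one, and
$$V(\mathcal X)=\Big\{v\in\mathbb R^{\mathcal X}\ \Big|\ \sum_x v(x)=0\Big\}.$$
A *gamble* is a map $g:\mathcal X\to\mathbb R$, and $g\cdot v=\sum_x g(x)v(x)$. The indicator of $A$ is $I_A$, with $I_x=I_{\{x\}}$, and $\|\cdot\|$ is the maximum norm. We often write a gamble as a list, in which $0^m$ stands for $m$ zeros.

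A gamble is *elementary* if it is constant outside at most one point, that is, of the form $aI_x+c$.

### 2.2. Credal sets and distortion models

A *credal set* is a non-empty closed convex set $M\subseteq\mathbb P(\mathcal X)$. It determines the lower prevision $\underline P_M(g)=\min_{P\in M}g\cdot P$; see [14]. Its dimension is that of its affine hull, and it is *solid* if this dimension is $|\mathcal X|-1$.

A *probability interval* is a credal set of the form $\{P\in\mathbb P(\mathcal X)\mid l\le P\le u\}$, with pointwise inequalities. We use the following distortion models, allowing $\delta=0$:

- the *linear vacuous* (LV) model, given by $P\ge(1-\delta)P_0$;
- the *pari mutuel* model (PMM), given by $P\le(1+\delta)P_0$;
- the *total variation* (TV) model, given by $|P(A)-P_0(A)|\le\delta$ for all $A$;
- the *constant odds ratio* (COR) model, given by $P(x)P_0(y)\ge(1-\delta)P(y)P_0(x)$ for all $x,y$.

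The first two are probability intervals.

### 2.3. Processing credal sets

A *family* $\mathcal F$ assigns a collection of credal sets to each finite space. For a surjection $\pi:\mathcal X\to\mathcal Y$, put $\pi P(y)=P(\pi^{-1}(y))$. We call $\pi M$ a *marginal* of $M$, and the sets $\pi^{-1}(y)$ the *blocks* of $\pi$.

This notion includes relabellings and the projections $\mathcal X\times\mathcal Y\to\mathcal X$ used in [3]. It also allows blocks of unequal sizes, as happens when some combinations of values are impossible. Theorem 11 dispenses with unequal blocks.

**Definition 1.** A family $\mathcal F$ is *stable* if it is closed under:

- *conjunction*, $M_1\cap M_2$, whenever this is non-empty;
- *marginalisation*, $\pi M$, for every surjection $\pi$;
- *precise mixture*, $\lambda M+(1-\lambda)P$, for all $P\in\mathbb P(\mathcal X)$ and $\lambda\in[0,1]$.

The last condition holds in any family that contains the precise models and is closed under the *convex mixtures* $\lambda M_1+(1-\lambda)M_2$. It lets us move a set after shrinking it. If $|\mathcal X|\ge2$, $M\in\mathcal F$ and $P,Q\in\mathbb P(\mathcal X)$, then
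$$Q+\lambda(M-P)\in\mathcal F\qquad\text{whenever }0<\lambda\le\min_xQ(x),\tag{1}$$
because $(Q-\lambda P)/(1-\lambda)$ is a probability.

**Example 1.** Let $\mathcal I_r$ consist of all probability intervals and all credal sets of dimension at most $r$. For intervals with $0\le l\le u$, conjunction takes the larger lower bound and the smaller upper bound. Marginalisation adds the bounds within each block, and precise mixture mixes them with $P$. No operation produces a set of larger dimension than any of its arguments. Hence $\mathcal I_r$ is stable. ♦

**Definition 2.** A *shape* on $\mathcal X$ is a non-empty compact convex set $S\subseteq V(\mathcal X)$. A family $\mathcal F$ *realises* $S$ if $Q+\varepsilon S\in\mathcal F$ for some $Q\in\mathbb P(\mathcal X)$ and $\varepsilon>0$. It is *universal* if, on every space, the shapes it realises are dense among all shapes in the Hausdorff metric.

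### 2.4. Aim of the paper

We shall determine which stable families fail to be universal, which of these are closed under the other operations of [3], and what leaving them costs in parameters and computation. The families $\mathcal I_r$ will turn out to contain all of them.

## 3. Supporting constraints of a stable family

In this section $\mathcal F$ is stable. The normal cone of $M$ at $P\in M$ is
$$N(M,P)=\{g\mid g\cdot(P'-P)\ge0\ \ \forall P'\in M\}.$$

**Definition 3.** A non-constant gamble $g$ is a *wall* of $\mathcal F$ if there are $M\in\mathcal F$ and $P\in M$ with
$$N(M,P)=\{\lambda g+c\mid\lambda\ge0,\ c\in\mathbb R\}.$$
We call $(M,P)$ a *witness* for $g$.

For instance, the inner normal of a facet of a solid polytope in $\mathcal F$ is a wall. Walls are preserved by relabelling, multiplication by positive numbers and addition of constants.

Let $(M,P)$ be a witness for $g$. By the bipolar theorem, the convex cone $\bigcup_{s>0}s(M-P)$ has closure $\{v\in V(\mathcal X)\mid g\cdot v\ge0\}$. It therefore contains the open half-space, and it is closed if $M$ is a polytope. In particular, $M$ is solid. Since the sets $s(M-P)$ are convex and increase with $s$, we obtain:

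**(W)** Every compact subset of $\{v\in V(\mathcal X)\mid g\cdot v>0\}$ lies in $s(M-P)$ for all large $s$. If $M$ is a polytope, the same holds for the closed half-space.

### 3.1. Conjunction

Walls can be assembled into shapes.

**Lemma 1.** *Let $S=\{v\in V(\mathcal X)\mid g_i\cdot v\ge c_i,\ i=1,\dots,m\}$ be a shape, where each $g_i$ is a wall. If $S$ has non-empty interior in $V(\mathcal X)$, it is a limit of shapes realised by $\mathcal F$. If the witnesses are polytopes, then, with no assumption on the interior, $Q+\varepsilon S\in\mathcal F$ for every strictly positive $Q$ and all small $\varepsilon>0$.*

*Proof.* Choose witnesses $(M_i,P_i)$ and points $z_i\in V(\mathcal X)$ with $g_i\cdot z_i=c_i$. Fix a strictly positive $Q$, let $\lambda=\frac12\min_xQ(x)$, and put
$$S_\varepsilon=\bigcap_{i=1}^m\Big(z_i+\frac\lambda\varepsilon(M_i-P_i)\Big)\subseteq S.\tag{2}$$
If $\varepsilon\|z_i\|\le\lambda$, then $Q+\varepsilon z_i+\lambda(M_i-P_i)\in\mathcal F$ by (1). So for small $\varepsilon$ we have $Q+\varepsilon S_\varepsilon\in\mathcal F$, provided it is non-empty. By (W), for small $\varepsilon$ the set $S_\varepsilon$ contains any prescribed compact subset of the interior of $S$. If the witnesses are polytopes, it contains $S$. □

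### 3.2. Marginalisation

New walls arise by a form of Fourier–Motzkin elimination. We refer to [11] for this method and for the theorems of Gordan and Farkas.

**Lemma 2.** *Let $g_1,\dots,g_m$ be walls on $\mathcal X$, let $\pi:\mathcal X\to\mathcal Y$ be a surjection, and let $f$ be a non-constant gamble on $\mathcal Y$. Call $\sum_i\alpha_ig_i$ admissible if the $\alpha_i$ are non-negative and not all zero, and the sum is constant on each block. If admissible combinations exist, and all have the form $\lambda f\circ\pi+c$ with $\lambda>0$, then $f$ is a wall.*

*Proof.* By (1) we can choose witnesses of the form $(M_i,U)$. Let $M=\bigcap_iM_i\in\mathcal F$.

No non-trivial non-negative combination of the $g_i$ is constant, since it would be admissible. By Gordan's theorem, some $v\in V(\mathcal X)$ satisfies $g_i\cdot v>0$ for all $i$. By (W), the closed cone generated by $M-U$ is then $\{v\mid g_i\cdot v\ge0\ \forall i\}$. By Farkas' lemma, $N(M,U)$ consists of the non-negative combinations of the $g_i$ plus constants. Consequently,
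$$N(\pi M,\pi U)=\{h\mid h\circ\pi\in N(M,U)\}=\{\lambda f+c\mid\lambda\ge0,\ c\in\mathbb R\}.\qquad\square$$

When $\pi$ merges just two points we get three rules. Each produces a wall on a space with one point fewer, *provided its result is non-constant*.

- **Sum.** If $g,h$ are walls and $g(x)-g(y)=h(y)-h(x)\ne0$, form $g+h$ and keep only one of its two equal entries at $x,y$. Indeed, $\alpha g+\beta h$ is admissible exactly when $\alpha=\beta>0$.
- **Mean.** Replace two entries of a wall $g$ by a single entry equal to their mean. For equal entries this is Lemma 2 with $m=1$. Otherwise, apply Sum to $g/2$ and its copy with the two entries exchanged. In particular, a repeated zero can be deleted.
- **Max.** If indicators of points are walls on the same space as $g$, replace two entries of $g$ by their maximum. For $g(x)>g(y)$, apply Sum with $h=(g(x)-g(y))I_y$. For equal entries, use Mean.

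Sum and Mean also hold for the set of negatives of walls, and Max is derived from them. Any deduction made with these rules thus remains valid with all signs reversed.

## 4. The dichotomy

The proof has three steps. We extract a non-elementary wall, turn it into the indicator of a pair, and generate all integer gambles from that indicator. The family $\mathcal F$ is again stable.

### 4.1. Finding a non-elementary wall

**Lemma 3.** *If a credal set $M$ of dimension $d\ge6$ is not a probability interval, it has a solid marginal on $d+1$ points that is not a probability interval.*

*Proof.* Let $L$ be the linear space parallel to the affine hull of $M$. For $A\subseteq\mathcal X$, let $\ell_A\in L^*$ be the functional $v\mapsto\sum_{x\in A}v(x)$. Choose $x_1,\dots,x_d$ such that the functionals $\ell_i=\ell_{\{x_i\}}$ form a basis of $L^*$. Put $R=\mathcal X\setminus\{x_1,\dots,x_d\}$ and
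$$\ell_0=\ell_R=-\ell_1-\dots-\ell_d.$$

Call a partition into $d+1$ blocks *good* if the functionals of its blocks span $L^*$. The corresponding marginalisation maps $M$ bijectively onto a solid credal set. Suppose all these marginals are probability intervals. Then $M$ is a polytope and, for each good partition, every facet normal of $M$ in $L^*$ is a multiple of the functional of a block.

The partition $\{x_1\},\dots,\{x_d\},R$ is good, and the facet normals span $L^*$. So there is a set $J\subseteq\{1,\dots,d\}$, with $|J|\ge d-1\ge5$, such that $\ell_i$ or $-\ell_i$ is a facet normal for each $i\in J$.

We claim that $\ell_A\in\{0,\ell_0\}$ for every $A\subseteq R$. Assume $\emptyset\ne A\ne R$ and write $\ell_A=\sum_{i=1}^da_i\ell_i$. The coefficients of $\ell_{R\setminus A}$ are $-1-a_i$. Since $a_i$ and $-1-a_i$ cannot both equal $-1$, we may assume, exchanging $A$ and $R\setminus A$ if necessary, that $a_i\neq-1$ for three indices $i\in J$.

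For each such $i$, moving $A$ from $R$ to the block of $x_i$ gives a good partition. Thus $\ell_i$ is a multiple of $\ell_i+\ell_A$ or of $\ell_0-\ell_A$, and so
$$\ell_A\in\mathbb R\ell_i\quad\text{or}\quad\ell_0-\ell_A\in\mathbb R\ell_i.$$
Two of the three indices give the same alternative. By linear independence, $\ell_A=0$ or $\ell_A=\ell_0$, as claimed.

The functionals of the points of $R$ add up to $\ell_0\ne0$. By the claim, exactly one of them equals $\ell_0$, say that of $x_0$, and the others vanish. The affine hull of $M$ is therefore obtained by fixing the masses outside $\{x_0,\dots,x_d\}$, and each facet bounds one of the remaining masses. So $M$ is a probability interval, a contradiction. □

A full-dimensional closed convex set is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [9, Thm. 18.8]. If all these half-spaces have elementary normals, a solid credal set is a probability interval. Hence:

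**(E)** A solid member of $\mathcal F$ that is not a probability interval witnesses a non-elementary wall.

### 4.2. From an arbitrary wall to an indicator

The wall given by (E) may have unrelated real entries, and may be arbitrarily close to an elementary gamble. The key observation is that spending one unequal pair of entries lets us average any number of other pairs at once.

**Lemma 4.** *Let $r\ge3$. If there is a non-elementary wall on $n\ge2^r+2r+4$ points, then on $2^r-2$ points either $(1,0,\dots,0)$ and $(1,1,0,\dots,0)$ are both walls, or their negatives are.*

*Proof.* Let $m=2^r$, and let $g$ be the given wall.

*Step 1: there is a wall with $m$ equal entries and at least two entries different from these.* If $g$ has $m$ equal entries, it qualifies because it is not elementary. Otherwise any $m$ points include two at which $g$ differs. We can then select $r+2$ disjoint pairs, with $g$ taking different values within each pair. Label $m$ of the remaining points by $\{0,1\}^r$.

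For $s=1,\dots,r$ in turn, let $\sigma$ exchange the points of the $s$-th pair, flip the $s$-th bit of every label, and fix all other points. Apply Sum to $g/2$ and $(g\circ\sigma)/2$ at the $s$-th pair, and call the result $g$ again. The values on the later pairs do not change, so each result is non-constant and the next step is allowed.

At the end, the values on the labelled points are invariant under every bit flip, and hence equal. Each of the two unused pairs has an entry different from this common value.

*Step 2: there is a wall $(a,b,0^m)$ with $ab\ne0$.* Subtract the common value. While three or more non-zero entries remain, apply Mean to two of the same sign. Then delete the surplus zeros.

*Step 3.* By relabelling, scaling and the sign symmetry, assume $a=1\ge|b|>0$. Apply Sum to
$$(1,0,b,0,0^{m-2})\quad\text{and}\quad(0,1,0,b,0^{m-2})$$
at the third and fourth points. This gives the wall $w=(1,1,b,0^{m-2})$.

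Two applications of Mean turn $w$ into $\big(\frac{3+b}4,0^{m-2}\big)$, so indicators of points are walls on $m-1$ points. Deleting two zeros from $w$ gives $(1,1,b,0^{m-4})$, also on $m-1$ points. Max then gives $(1,1,0^{m-4})$. Deleting a zero from the indicator of a point gives $(1,0^{m-3})$. □

### 4.3. Generating integer gambles

**Lemma 5.** *Suppose that $(1,0,\dots,0)$ and $(1,1,0,\dots,0)$ are walls on a space with at least $k+q+1$ points. Then every integer gamble $f$ on $k$ points with $\min f=0$ and $0<\sum_xf(x)\le2^q$ is a wall.*

*Proof.* We show by induction on $s=0,\dots,q$ that $(f,1,0^{q-s})$ is a wall for every integer gamble $f$ with $\min f=0$ and $\sum_xf(x)\le2^s$, including $f=0$. These lists contain both $0$ and $1$, so they are non-constant.

For $s=0$, delete zeros from the given walls and relabel. If $\sum_xf(x)\le2^{s+1}$, write $f=f'+f''$ with non-negative integer summands, each of total at most $2^s$. Both have minimum zero. Applying Sum to
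$$(f',1,0,0^{q-s-1})\quad\text{and}\quad(f'',0,1,0^{q-s-1})$$
gives $(f,1,0^{q-s-1})$.

Thus $(f,1)$ and $(0^k,1)$ are walls. If $f\neq0$, apply Max to the last entry of $(f,1)$ and an entry $f(x)\ge1$. The result is $f$. □

### 4.4. Main results

We begin with the effect of a single credal set.

**Theorem 6.** *Let $k\ge2$ and $t\ge0$ be integers. Suppose that a stable family $\mathcal F$ contains a credal set $M$ that is not a probability interval and has dimension*
$$d\ge6k+3t+20.$$
*Then every non-constant gamble on $k$ points with values in $\{0,1,\dots,2^t\}$ is a wall of $\mathcal F$. Moreover, let $S$ be a shape defined by inequalities $g_i\cdot v\ge c_i$, with such gambles $g_i$ and real $c_i$.*

*(a) If $S$ has non-empty interior, it is a limit of shapes realised by $\mathcal F$.*

*(b) If $M$ is a polytope, then $\mathcal F$ realises $S$ exactly.*

*Proof.* By Lemma 3 and (E), there is a non-elementary wall on $n=d+1\ge33$ points. Take the largest $r$ with $2^r+2r+4\le n$. Then $r\ge4$ and
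$$n<2^{r+1}+2r+6\le3\cdot2^r,$$
so $2^r>2k+t+7$. Lemmas 4 and 5 therefore apply with $q=k+t$, possibly with reversed signs.

If $g$ takes values in $\{0,\dots,2^t\}$, both $g-\min g$ and $\max g-g$ have total at most $k2^t\le2^q$. Use the former if the sign in Lemma 4 is positive, and the latter if it is negative. In both cases $g$ is a wall.

Part (a) follows from Lemma 1. For (b), apply the argument to the smallest stable family containing $M$, whose members are all polytopes. □

**Theorem 7.** *Every stable family $\mathcal F$ satisfies exactly one of the following:*

*(i) $\mathcal F\subseteq\mathcal I_r$ for some $r$; that is, all its members of dimension greater than $r$ are probability intervals.*

*(ii) $\mathcal F$ is universal.*

*If $\mathcal F$ contains polytopes of arbitrarily large dimension that are not probability intervals, then it realises exactly every rational polytope in every $V(\mathcal X)$.*

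*Proof.* If (i) fails, Theorem 6 applies for all $k$ and $t$. Rational polytopes with non-empty interior are dense among shapes, which gives (ii). The last assertion follows from Theorem 6(b).

It remains to see that $\mathcal I_r$ is not universal. Let $|\mathcal X|\ge r+3$ and let $S$ be the Euclidean unit ball of $V(\mathcal X)$. Suppose that shapes $S_j$ realised by $\mathcal I_r$ converge to $S$. They eventually have non-empty interior, so
$$S_j=\{v\in V(\mathcal X)\mid l_j\le v\le u_j\},$$
where $l_j,u_j$ are their coordinatewise minima and maxima. These converge to the corresponding bounds $l<0<u$ of $S$. Every $v\in V(\mathcal X)$ with $l<v<u$ eventually lies in $S_j$, and hence lies in $S$. Thus $S$ is a polytope, a contradiction. □

The number of parameters grows exponentially with the dimension of the offending set, even on a fixed small space.

**Corollary 8.** *Let $t\ge0$ be an integer. Suppose that a stable family contains a credal set of dimension at least $3t+38$ that is not a probability interval. Then there are $m=2^t$ gambles $g_j$ on a three-element space such that the vectors $(\underline P_M(g_1),\dots,\underline P_M(g_m))$, for the members $M$ on that space, cover a non-empty open subset of $\mathbb R^m$. In particular, these members have no locally Lipschitz parametrisation by fewer than $2^t$ real numbers.*

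*Proof.* By Theorem 6, the gambles $g_j=(0,j,2^t)$, $1\le j\le m$, are walls. Their orthogonal projections onto $V(\mathcal X)$, normalised to Euclidean length one, are distinct vectors $v_j$. Put $z_j=-s_jv_j$. For $(s_1,\dots,s_m)$ in a small compact neighbourhood of $(1,\dots,1)$, we have $g_i\cdot(z_j-z_i)>0$ whenever $i\ne j$.

Form the intersection $S_\varepsilon$ in (2) with $Q=U$. By (W), one $\varepsilon>0$ works throughout the neighbourhood to make $S_\varepsilon$ contain every $z_j$. Then $M=U+\varepsilon S_\varepsilon$ is a member, and
$$\underline P_M(g_j)=g_j\cdot U-\varepsilon s_j\,g_j\cdot v_j.$$
These values vary independently. Finally, a locally Lipschitz image of a subset of $\mathbb R^p$, with $p<m$, has measure zero in $\mathbb R^m$. □

**Example 2.** Take $P_0=U$, a small $\delta>0$ and $n\ge4$ points. The TV model and the Kolmogorov model of [3] have a facet with normal $(1,1,0,\dots,0)$. The COR model has one with normal $(1,\delta-1,0,\dots,0)$. None is a probability interval.

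The $L_1$ model of [3] is a ball for the norm $\sum_A|I_A\cdot v|$. If it were a probability interval, symmetry would make this norm proportional to $\|v\|$ on $V(\mathcal X)$. But its values at $(1,-1,0,\dots,0)$ and $(1,1,-1,-1,0,\dots,0)$ are in the ratio $2:3$.

So any stable family containing one of these four models on arbitrarily large spaces realises every rational polytope. ♦

**Example 3.** None of the three operations can be omitted from Theorem 7, even if relabelling is kept. Each family below contains solid TV models on all large spaces that are not probability intervals. Yet on three points it contains only probability intervals, so it is not universal.

- The credal sets of 2-monotone lower probabilities are closed under marginalisation and precise mixture.
- The credal sets of coherent lower probabilities are closed under conjunction and precise mixture.
- Choose a TV model $M_n$ on $n$ points for each $n\ge4$, so that the ranges $\{P(A)\mid P\in M_n\}$, over all $n$ and all non-trivial $A$, are disjoint subsets of $(0,1)$. This can be done inductively, using generic centres near a vertex and small radii. Distinct marginals of these sets on the same space are disjoint. The family of all their marginals is therefore closed under conjunction and marginalisation.

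The change of scale in Definition 2 is also needed. For $0<\eta<1$, the credal sets of total variation diameter at most $\eta$ form a stable universal family that is not dense among credal sets. ♦

## 5. Further operations

### 5.1. Convex mixture

Probability intervals are not closed under convex mixture. Requiring this operation singles out, among all stable families, the two models that performed best in [3].

**Theorem 9.** *Let $\mathcal F$ be stable, closed under convex mixture, and not universal. Then there is $n_0$ such that its members on spaces with at least $n_0$ points are either all LV models or all PMMs. If every member is a marginal of members on arbitrarily large spaces, this holds on all spaces.*

*Proof.* By Theorem 7, there is $n_0\ge4$ such that every solid member on at least $n_0$ points is a probability interval. Call such spaces *large*, and write $D=\mathbb P(\mathcal X)-U$.

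Suppose that $I_x$ is a wall on some large space and $-I_x$ is a wall on some large space. Deleting zeros makes both walls on $n_0$ points. Their witnesses are solid, and so are polytopes. By Lemma 1, $\mathcal F$ contains $U+\varepsilon D$ and $U-\varepsilon D$, and hence the solid set $U+\frac\varepsilon2(D-D)$.

For $|A|=2$, the faces of $D$ and $-D$ minimising $I_A$ have dimensions $n_0-3$ and $1$. Their directions are supported on $A^c$ and $A$ respectively, so their sum is a facet of $D-D$. Its normal $I_A$ is not elementary, contradicting the choice of $n_0$.

There is therefore one sign $s$ such that all facets of solid members on large spaces have inner normals of the form $sI_x$. Being bounded, each such member is a translate of $s\mu D$ for some $\mu>0$.

Now let $M$ be any imprecise member on a large space, and let $K$ be the equally weighted mixture of all its permuted copies. The directions of $K$ form a non-zero permutation-invariant subspace of $V(\mathcal X)$. Subtracting from a non-zero direction a suitable transposed copy shows that this subspace contains some $I_x-I_y$, and hence all of them. Thus $K$ and $K'=\frac12(M+K)$ are solid.

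It follows that $\underline P_M=2\underline P_{K'}-\underline P_K$ is a linear functional plus $\mu\min_{v\in sD}g\cdot v$, for some real $\mu$. The inequality $\underline P_M(g)+\underline P_M(-g)\le0$ gives $\mu\ge0$. So $M$ is a translate of $s\mu D$, which is an LV model if $s=1$ and a PMM if $s=-1$. Precise models are of both kinds. The last assertion holds because marginalisation preserves both kinds. □

### 5.2. Disjunction and joint models

The *disjunction* of two credal sets is the convex hull of their union. Their *strong product* is the convex hull of the products of their elements. Their *natural extension* is the set of all joint probabilities with marginals in the two sets.

**Proposition 10.** *Let $\mathcal F$ be stable and contain all precise models. It is universal if it is closed under disjunction, or under natural extension, or if it has an imprecise member and is closed under strong products.*

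*Proof.* Disjunctions of precise models give all polytopal credal sets.

For the other cases, suppose the masses of distinct points $x,y$ both vary over a probability interval. Their bounds are strict at a relative interior point, so $I_x-I_y$ is a direction of that interval.

The natural extension of two uniform distributions on $n\ge2$ points has dimension $(n-1)^2$. All its masses vary, but $I_{(1,1)}-I_{(1,2)}$ changes a marginal and is not a direction.

The strong product of $n$ copies of an imprecise member and a fair coin has dimension at least $n$. Its elements satisfy $P(z,0)=P(z,1)$ for all $z$, and these masses vary for some $z$.

Neither set is a probability interval, so Theorem 7 applies. □

### 5.3. Marginals of product spaces only

Call a family *weakly stable* if it satisfies Definition 1 with marginalisation restricted to blocks of equal size. Up to relabelling, these are exactly the marginals considered in [3].

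**Theorem 11.** *Let $\mathcal F$ be weakly stable and not universal. Then there is $n_0$ such that, on every space whose cardinality is a multiple of $n_0$, all solid members are probability intervals. If $\mathcal F$ is also closed under convex mixture, $n_0$ can be chosen so that the members on those spaces are all LV models or all PMMs.*

*Proof.* Lemma 1 and (E) remain valid, as does Lemma 2 for equal blocks. They give two rules, again provided the result is non-constant.

(B1) *The sums of a wall $g$ over blocks of equal size form a wall.* Apply Lemma 2 to all copies of $g$ under permutations within the blocks. Their sum is admissible, and an admissible combination equals its own blockwise average.

(B2) *Let $g$ be a wall with $g(x)\ne g(y)$, and let the permutation $\sigma$ exchange $x$ and $y$. For any partition into pairs that includes $\{x,y\}$, the pair sums of $g+g\circ\sigma$ form a wall.* Use all copies of $g$ and of $g\circ\sigma$ under exchanges within the other pairs. Admissibility at $\{x,y\}$ forces equal total weights on the two groups, and we conclude as for (B1).

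By continuity, both rules also hold for *limit walls*, the non-constant limits of walls. Suppose that no $n_0$ as in the first assertion exists. We show that every non-constant gamble is a limit wall.

*Step 1: for each $m\ge4$ there is a limit wall $(a,b,0^{m-2})$ with $ab\ne0$.* By (E), there are non-elementary walls $g$ on $2mq$ points for arbitrarily large $q$.

Suppose one of them is constant outside at most $q$ points. Subtract this constant and split the non-zero entries into two groups with non-zero sums, splitting by sign if both signs occur. Complete with zeros to $m$ equal blocks and use (B1).

Otherwise, form $2m$ blocks. Put the $q$ largest entries in the first and the $q$ smallest in the second. Deal the rest cyclically, in decreasing order, to the other blocks. Let $g'$ be the wall of block sums. Its last $2m-2$ entries differ by at most the range of the dealt values, which is at most $(g'_1-g'_2)/q$. Also, $g'$ is not elementary, for otherwise $g$ would be constant outside the first block or outside the second.

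After normalisation and along a subsequence, $g'$ converges to $(a,b,0^{2m-2})$ with $a-b=1$. If $ab\ne0$, pair $a$ and $b$ with zeros and use (B1).

If $ab=0$, the limit is $\pm I_z$ for some point $z$. Each $g'$ differs at two points $x,y\ne z$, which we may take fixed along a subsequence. Apply (B2) to $g'$ with $\sigma=(x\,y)(z\,z')$, where $z'$ is a fourth point not paired with $z$. The results converge to $\pm(1,1,0^{m-2})$.

*Step 2: producing many equal entries.* Up to a sign, which may depend on $m$, assume $a=1\ge|b|>0$. Consider a limit wall on an even number of points, with sufficiently many zeros. In (B2), let $x$ carry a non-zero entry and let $\sigma$ exchange every non-zero entry with a zero. Pair each non-zero entry of $g+g\circ\sigma$ outside $\{x,y\}$ with a zero. This doubles the value at $x$, duplicates every other non-zero entry, and halves the number of points.

Doing so twice at the entry $b$ leaves the non-zero entries $1,1,1,1,4b$. From then on, always choose $x$ with value $1$. A step turns $j$ ones into $2j-2$ ones, and all entries remain in $[-4,4]$.

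After a given number of steps, the number of non-zero entries does not depend on $m$. Given $k$, we may thus choose $m$ to obtain a limit wall with as many ones as desired and entries in $[-4,4]$, on a multiple of $k$ points, of which at most a fraction $1/k$ carry non-zero values.

*Step 3.* Let $f$ be a non-constant gamble on $k$ points with non-negative integer values, and let $N$ be a large integer. Put $Nf(i)$ ones into block $i$. Distribute the remaining non-zero entries one at a time, keeping a separate running total of these in each block. Positive entries go to a block with the smallest total and negative entries to one with the largest. The totals then stay within $4$ of each other.

Fill the blocks to equal size with zeros. By (B1), there is a limit wall within $4$ of $Nf$ plus a constant. If the sign in Step 2 was negative, we get the same conclusion by running the construction with $\max f-f$. Dividing by $N$ shows that $f$ is a limit wall.

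Walls are therefore dense among gambles. Every shape is a limit of polytopes with non-empty interior whose normals lie in a prescribed dense set. By Lemma 1, $\mathcal F$ is universal, a contradiction.

For the last assertion, replace $n_0$ by a multiple that is at least $4$ and repeat the proof of Theorem 9. Call a space large if its cardinality is a multiple of $n_0$, and use (B1) instead of deleting zeros. □

## 6. Computational cost of processing

A *scheme* over a family $\mathcal G$ is a finite list of instructions. Each introduces a member of $\mathcal G$, in a fixed encoding, or applies one of the operations of Definition 1 to earlier results. Surjections are listed explicitly, mixtures have rational data, and a result may be used several times. Results may be empty. The *consistency problem* asks whether the last result is non-empty.

A *certificate* for a rational gamble $g$ is a triple $(M,P,\rho)$, with $P\in M$ and $\rho>0$ rational, such that
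$$P+v\in M\iff g\cdot v\ge0\qquad\text{for all }v\in V(\mathcal X)\text{ with }\|v\|\le\rho.$$
By convexity, the whole of $M$ then lies in the corresponding half-space.

**Theorem 12.** *(a) For probability intervals with rational bounds, consistency is decidable in polynomial time.*

*(b) Suppose that, in time polynomial in $n$, one can compute a non-elementary rational gamble on at least $n$ points and a certificate for it whose set belongs to $\mathcal G$. Then consistency over $\mathcal G$ is PSPACE-hard. This applies to the TV models and to the COR models with rational parameters.*

*Proof.* (a) Update the bounds as in Example 1, keeping them in $[0,1]$. A result is non-empty exactly when its arguments are non-empty, $l\le u$, and $\sum_xl(x)\le1\le\sum_xu(x)$. If $C$ is the product of all denominators in the input, the bounds at instruction $j$ are multiples of $C^{-2j}$. They therefore have polynomial length.

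(b) *Step 1: the construction of walls is effective.* Suppose that $g,h$ satisfy the condition of Sum and have certificates of radius $\rho$ on $n$ points. By (1) we obtain certificates at $U$ of radius $\rho/n$. Let $\pi$ merge $x,y$, and write $g+h=f\circ\pi$.

Given a zero-sum vector $w$ on the merged space with $f\cdot w\ge0$, lift it to $v_0$ with $v_0(y)=0$, and put
$$v=v_0-\frac{g\cdot v_0}{g(x)-g(y)}(I_x-I_y).$$
Then $\pi v=w$, $g\cdot v=0$ and $h\cdot v=f\cdot w\ge0$. The marginal of the conjunction thus gives a certificate for $f$ at $\pi U$, with radius
$$\frac\rho n\Big(1+\frac{\sum_z|g(z)|}{|g(x)-g(y)|}\Big)^{-1}.$$
Merging two equal entries leaves the radius unchanged.

Lemma 4 uses $O(n)$ rules, on gambles of polynomial length. Lemma 5 uses $O(n+2^q)$ rules. For a gamble on $k$ points with values in $\{-1,0,1,2\}$, we can take $q=\lceil\log_2(3k)\rceil$ after subtracting a constant. So, in time polynomial in $k$, we can compute a certificate for any such non-constant gamble, together with a scheme producing its set.

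Let $S$ be a shape defined by such gambles and rational bounds, with $\|v\|\le R$ on $S$. In (2) we have $S_\varepsilon=S$ as soon as $\varepsilon(R+\|z_i\|)\le\lambda\rho_i$ for all $i$, where $\rho_i$ are the radii. The construction also needs $\varepsilon\|z_i\|\le\lambda$. Hence, for polynomially many such shapes $S$ and strictly positive rational centres $Q$, with data of polynomial length, we can produce schemes for all the sets $Q+\varepsilon S$ in polynomial time, using one common $\varepsilon$.

*Step 2: encoding a formula.* We reduce from the truth of quantified Boolean formulas in conjunctive normal form, which is PSPACE-complete [13]. The following recursion adapts the one behind the hardness of partially observed Markov decision processes in [8].

Let the formula have $m\ge1$ clauses and variables $b_1,\dots,b_p$, quantified in this order. For $b\in\{0,1\}$, let $T_{j,b}:\mathbb R^m\to\mathbb R^m$ set to zero the coordinates of the clauses satisfied by $b_j=b$. On $[0,1]^m$ define $F_p(z)=-\sum_cz_c$ and
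$$F_{j-1}(z)=\begin{cases}\max\{F_j(T_{j,0}z),F_j(T_{j,1}z)\}&\text{if }b_j\text{ is existential},\\[2pt]\frac12\big(F_j(T_{j,0}z)+F_j(T_{j,1}z)\big)&\text{if }b_j\text{ is universal}.\end{cases}$$
These functions take values in $[-m,0]$. By backward induction, if $z$ indicates the clauses not yet satisfied by $b_1,\dots,b_j$, then $F_j(z)=0$ exactly when the remaining formula is true. Since $F_0(1,\dots,1)$ is a multiple of $2^{-p}$, the formula is false exactly when $F_0(1,\dots,1)\le-2^{-p}$.

*Step 3: building the scheme.* A *register* is a set of $m+1$ points, whose coordinates we write as $(z,y)$. Let $\mathcal X_j$ consist of $2j+1$ registers and one further point $*$. An element of $V(\mathcal X_j)$ is determined freely by its register coordinates. Let $Q_j$ give mass $1/|\mathcal X_p|$ to each register point and the remaining mass to $*$.

Let $E_j\subseteq V(\mathcal X_j)$ require that every register lie in $B=[0,1]^m\times[-m,0]$ and that the first satisfy $y\ge F_j(z)$. Step 1 produces $Q_p+\varepsilon E_p$.

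For $j\ge1$, denote the first register by $(z,y)$ and the last two by $(z^0,y^0)$ and $(z^1,y^1)$. Let $D_j$ be the shape defined by the following conditions:

- every register lies in $B$;
- $z^b=T_{j,b}z$ for $b=0,1$;
- $y\ge y^0$ and $y\ge y^1$ if $b_j$ is existential, or $2y\ge y^0+y^1$ if it is universal.

Step 1 also produces $Q_j+\varepsilon D_j$.

Given $Q_j+\varepsilon E_j$, take two relabelled copies, exchanging the first register with each of the last two. These exchanges fix $Q_j$. Intersect both copies with $Q_j+\varepsilon D_j$, and merge the last two registers into $*$. The least possible value of $y^b$ is $F_j(T_{j,b}z)\in[-m,0]$, so the result is exactly $Q_{j-1}+\varepsilon E_{j-1}$. This takes a bounded number of instructions for each $j$.

Finally, intersect $Q_0+\varepsilon E_0$ with $\{Q_0+\varepsilon v\}$, where $v$ has register $(1,\dots,1,-2^{-p})$. This singleton is also supplied by Step 1. The result is non-empty exactly when the formula is false. As PSPACE is closed under complementation, hardness follows.

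*Step 4: the two distortion models.* Let $n\ge4$ and $P_0=U$. For the TV model with $\delta=1/(2n)$ and an event $A$ with two points, take
$$g=I_A,\qquad P=U-\frac\delta2I_A+\frac\delta{n-2}I_{A^c},\qquad\rho=\frac\delta n.$$
For $\|v\|\le\rho$, the distance from $P+v$ to $U$ is $\delta-g\cdot v$, so this is a certificate.

For the COR model with $\delta=1/2$, take
$$g=(2,-1,0^{n-2}),\qquad P=\frac{(2,4,3,\dots,3)}{3n},\qquad\rho=\frac1{12n}.$$
Every other constraint $2P(x)\ge P(y)$ has slack at least $1/(3n)>3\rho$. □

## 7. Conclusions

The failures of closure found in [3] cannot be repaired by passing to a moderately larger stable family. Once a stable family contains sets of unbounded dimension that are not probability intervals, it approximates every shape. Table 1 lists the alternatives to universality.

| Additional operation | Members of a non-universal family | Result |
|---|---|---|
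| None | Probability intervals and sets of bounded dimension | Thm. 7 |
| Convex mixture | On large spaces, only LV models or only PMMs | Thm. 9 |
| Strong product | Only precise models | Prop. 10 |
| Disjunction or natural extension | No such family exists | Prop. 10 |

Table 1. Stable families that contain all precise models.

Universality here concerns shapes, and Example 3 shows that it cannot be strengthened to density without rescaling. The same example shows that closure under precise mixture cannot simply be dropped. We have not classified the families that lack this property, nor those on ordered spaces for which only order-preserving marginals are allowed. The latter is the natural setting for p-boxes, where our use of permutations is unavailable.
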